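# On the Computational Saturation Effect in Large Dimensions: Exact Rates for Learning Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on the sphere with $n\asymp d^\gamma$, kernel gradient flow is known to be minimax optimal over every source ball. We study what changes when the regression function, of source exponent $s$, is a neural network with a smooth activation, bounded weights, fixed depth and arbitrary width. For every $\gamma>0$ we determine the optimal rate of linear estimators and the minimax rate. For $s\ge1/2$ we also determine the optimal rate of algorithms running in time $d^{O(d^\delta)}$, for every $\delta\in[0,1)$. The lower bound for time-limited algorithms assumes the tensor PCA conjecture, and all other bounds are unconditional.

As $\gamma$ grows, these rates approach $n^{-t/(t+1)}$, with $t=s$ for linear estimators, $t=s+(1+\delta)/2$ in time $d^{O(d^\delta)}$, and $t=s+1$ without restriction. For unit-norm weights this gives $n^{-1/2}$ for kernel methods, $n^{-3/5}$ in polynomial time, and $n^{-2/3}$ for the minimax rate. Thus every spectral algorithm saturates on networks, and under the conjecture so does every efficient algorithm. The periodic plateaus of the kernel rate disappear from the optimal curves.

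## 1 Introduction

Consider estimating a function $f_\star$ from $n$ noisy values at random points, with error measured by the excess risk $\|\hat f-f_\star\|_{L^2}^2$. A method *saturates* when no tuning lets it reach the minimax rate for sufficiently regular targets. The classical example is kernel ridge regression in fixed dimension, which saturates once the source exponent $s$ exceeds $2$ (Li et al., 2023).

Lu et al. (2024) studied saturation for inner product kernels on the sphere with $n\asymp d^\gamma$. They showed that a spectral algorithm of qualification $\tau$ saturates when $s>\tau$, while kernel gradient flow never does. Over a source ball, gradient flow attains the minimax rate $d^{-\zeta_{\rm lin}}$, where

$$
\zeta_{\rm lin}=\min\{\gamma-p,\ s(p+1)\},\qquad p=\lfloor \gamma/(s+1)\rfloor. \tag{1}
$$

This curve has periodic plateaus, on which polynomially more data do not improve the rate.

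Their motivation is to understand neural networks, and the targets in their experiments are sums of at most three ridge functions. A source ball, however, is much larger than the set of norm-bounded networks with the same source exponent. Optimality over the ball therefore leaves a basic question open:

> *When the target is a network, what is the best possible rate, and how much of it can an efficient algorithm achieve?*

This paper answers both parts, for networks of unrestricted width.

### 1.1 Related work

**Spectral algorithms in large dimensions.** Ghorbani et al. (2021) established the polynomial approximation barrier. Rates under source conditions are due to Zhang et al. (2024) and Lu et al. (2024). They have since been extended to the whole regularization path (Lu et al., 2026) and to product kernels (Zhou et al., 2026). The benchmark in these rate results is a Hilbert ball, over which linear estimators are optimal.

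**Norm-bounded networks.** Barron (1994) and Bach (2017) gave width-independent risk bounds for estimators that are not known to be efficiently computable. Parhi and Nowak (2023) separated the linear and minimax rates for ReLU networks in fixed dimension. Smooth networks with bounded weights can be learned efficiently by kernel or linearized methods (Zhang et al., 2016; Arora et al., 2019; Allen-Zhu et al., 2019), and higher-order expansions can improve on linearization (Bai and Lee, 2020). These works do not identify the best rate of an efficient learner. Computational thresholds are known for single-index targets (Damian et al., 2024; Chen et al., 2026), which have one hidden direction. The hard targets here can have polynomially many directions, often far more than $d$.

**Tensor PCA.** This model was introduced by Montanari and Richard (2014). The known trade-off between signal strength and running time comes from sum-of-squares and Kikuchi methods (Hopkins et al., 2015; Bhattiprolu et al., 2017; Wein et al., 2019; Hastings, 2020). Our estimator follows the principle of denoising by convex relaxation (Chandrasekaran and Jordan, 2013; Barak and Moitra, 2016). Lee and Wang (2023) found a computational gap for a different high-rank model, tensors generated by smooth latent variables. Our reduction uses an idea of Nagda and Raghavendra (2025), who amplify a weak advantage for planted clique by removing low-degree components and then applying a noise operator.

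### 1.2 Our contributions

**Theorem 1.1 (informal version of Theorems 3.1, 3.2, 4.1 and 4.2).** *Let $s\ge1/2$ and $\gamma>2s+1$. Consider smooth norm-bounded networks whose first-layer weights have norm at most $d^{(1-s)/2}$. The best linear estimator has rate $d^{-\zeta_{\rm lin}}$. For $\delta\in[0,1]$, the best algorithm running in time $d^{O(d^\delta)}$ has rate $d^{-\zeta_\delta}$, where*

$$
\zeta_\delta=\min\Big\{\gamma-p_\delta,\ \frac{\gamma-\delta+(p_\delta+1)(s_\delta-1)}2\Big\},\qquad s_\delta=s+\frac{1+\delta}2,\quad p_\delta=\Big\lfloor\frac{\gamma+\delta}{s_\delta+1}\Big\rfloor. \tag{2}
$$

*For $\delta<1$, optimality assumes the tensor PCA conjecture. For $\delta=1$, this is the minimax rate.*

The contributions are the following.

1. We find the linear and minimax rates for all $s>0$ and $\gamma>0$. For large $\gamma$, every spectral algorithm is polynomially suboptimal, whatever its kernel and qualification.
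2. We construct an estimator attaining $d^{-\zeta_\delta}$ within each time budget. In polynomial time it already improves on the kernel rate and removes every plateau but the first.
3. We prove a matching conditional lower bound against all algorithms within the budget, including those whose output is not a network. The main new argument converts any polynomial improvement for very wide networks into a test for a single rank-one spike.

## 2 Preliminaries

We observe $n$ independent samples from

$$
y=f_\star(x)+\epsilon,\qquad x\sim{\rm Unif}(\mathbb S^{d-1}),\quad \epsilon\sim N(0,1),
$$

with $\epsilon$ independent of $x$. We assume $c_1d^\gamma\le n\le c_2d^\gamma$ for fixed $\gamma,c_1,c_2>0$, and that $d$ is large.

### 2.1 Linear and time-limited estimators

An *estimator* is a possibly randomized procedure that receives the sample and a test point $x$ and returns a number $\hat f(x)$. Its risk over a class $\mathcal F$ is

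$$
\mathcal R(\hat f)=\sup_{f_\star\in\mathcal F}\mathbb E\|\hat f-f_\star\|_{L^2}^2 .
$$

It is *linear* if $\hat f(x)=\sum_i y_i\,\varphi_i(x;x_1,\dots,x_n)$. This covers every spectral algorithm whose kernel and tuning parameter are chosen without the responses. They may depend on $\mathcal F$ and on the design.

An algorithm has *budget* $\delta\in[0,1]$ if it runs in time $d^{O(d^\delta)}$, counting real arithmetic operations and Gaussian draws. Budget $0$ is polynomial time.

### 2.2 The network classes

For an activation $\sigma$ and $s>0$, define the two-layer class

$$
\mathcal N_s=\Big\{\sum_{i=1}^M a_i\,\sigma(\langle w_i,x\rangle+b_i):\ M\ge1,\ \sum_i|a_i|\le1,\ |b_i|\le1,\ |w_i|\le d^{(1-s)/2}\Big\}.
$$

The case $s=1$ has inputs and weights of norm at most one.

For a smooth $\Psi:\mathbb R^M\to\mathbb R$, put $[\Psi]_j=\sum_{i_1,\dots,i_j}\sup|\partial_{i_1}\cdots\partial_{i_j}\Psi|$. Given fixed constants $B_0,B_1,\dots$, define

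$$
\mathcal F_s=\big\{\Psi(\langle w_1,x\rangle,\dots,\langle w_M,x\rangle):\ M\ge1,\ |w_i|\le d^{(1-s)/2},\ [\Psi]_j\le B_j\text{ for all }j\ge0\big\}.
$$

Each $[\cdot]_j$ is a seminorm. The chain rule gives

$$
[\sigma(\Psi+b)]_j\le\sum_\pi\sup|\sigma^{(|\pi|)}|\prod_{A\in\pi}[\Psi]_{|A|},
$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$. So for suitable $B_j$, the class $\mathcal F_s$ contains all networks of a fixed depth and any width in which each neuron after the first layer has incoming weights of bounded $\ell_1$ norm.

### 2.3 Assumptions

**Assumption 1.** The activation $\sigma\in C^\infty(\mathbb R)$ is fixed, satisfies $\sup|\sigma^{(j)}|\le B_j$ for all $j\ge0$, and is not a polynomial on $[-1,1]$.

The sigmoid and $\tanh$ are examples.

**Assumption 2.** The target class satisfies $\mathcal N_s\subset\mathcal F\subset\mathcal F_s$.

Our rates therefore do not depend on the depth. To state the hardness hypothesis, set

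$$
\omega_0=0,\qquad\omega_1=1,\qquad\omega_k=\delta+(1-\delta)k/2\quad(k\ge2).
$$

**Conjecture TPCA($\delta$).** Fix $k\ge3$ and $\nu<\omega_k/2$. Let $G\in(\mathbb R^d)^{\otimes k}$ have independent $N(0,1)$ entries, and let $u$ be uniform on $\mathbb S^{d-1}$. No algorithm with budget $\delta$ distinguishes $G$ from $d^\nu u^{\otimes k}+G$ with both error probabilities tending to zero.

For $\delta=0$ this is the usual $d^{k/4}$ threshold. For $\delta>0$ it is the conjectured optimality of the known subexponential trade-off (Wein et al., 2019), which is supported by low-degree lower bounds (Kunisky et al., 2019). Only Theorem 4.2 uses it.

*Notation.* We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $d$, the width or the target. Throughout, $\eta=d^{-s/2}$.

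### 2.4 Review of the previous results

Let $\mathcal H$ be the RKHS of a fixed inner product kernel with positive, summable Taylor coefficients. Its eigenvalue on harmonics of a fixed degree $k$ is $\mu_k\asymp d^{-k}$. The space $[\mathcal H]^s$ has squared norm $\sum_k\mu_k^{-s}\|f_k\|^2$, where $f_k$ is the degree-$k$ component of $f$.

**Proposition 2.1 (Lu et al., 2024, Theorems 3.1 and 3.3).** *Up to logarithmic factors, $d^{-\zeta_{\rm lin}}$ is a minimax lower bound over a ball of $[\mathcal H]^s$. Optimally stopped kernel gradient flow attains it, in probability, on targets in the ball that satisfy their nondegeneracy condition.*

We use this result only for comparison. Lemma A.1 shows that $\mathcal F$ lies within distance $O(n^{-3})$ of a fixed ball of $[\mathcal H]^s$, and that its low-degree components can have norm $\asymp\mu_k^{s/2}$. In this sense $s$ is the source exponent of $\mathcal F$.

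## 3 Main results

We first treat linear estimators and unrestricted estimators.

### 3.1 Exact rate of linear estimators

**Theorem 3.1.** *Let $s,\gamma>0$, and let Assumptions 1 and 2 hold. Then*

$$
\inf_{\hat f\ \rm linear}\mathcal R(\hat f)\asymp d^{-\zeta_{\rm lin}}.
$$

For a linear method, networks are as hard as the entire source ball. The mechanism is the classical one of Donoho et al. (1990): the average risk of a linear method depends only on the second moments of the prior.

### 3.2 The minimax rate

For $\delta\in[0,1]$ and all $s,\gamma>0$, define

$$
e_k=\max\Big\{ks,\ \frac{\gamma+ks-\omega_k}2,\ \gamma-k\Big\},\qquad \zeta_\delta=\min_{k\ge0}e_k. \tag{3}
$$

The three entries correspond to discarding the degree-$k$ component, estimating it as a combination of ridge functions, and estimating all its coefficients. Deleting the middle entry gives $\zeta_{\rm lin}$.

**Theorem 3.2.** *Let $s,\gamma>0$, and let Assumptions 1 and 2 hold. Then*

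$$
d^{-\zeta_1}\lesssim\inf_{\hat f}\mathcal R(\hat f)\lesssim d^{-\zeta_1}\ln d .
$$

The next proposition evaluates (3). It covers $\delta=1$ for all $s>0$, and all $\delta$ for $s\ge1/2$.

**Proposition 3.3.** *Let $s\ge(1-\delta)/2$. If $\gamma\le2s+1$, then $\zeta_\delta=\zeta_{\rm lin}=\min\{\gamma,\max\{s,\gamma-1\}\}$. If $\gamma>2s+1$, then $\zeta_\delta$ is given by (2), and*

$$
\Big|\zeta_\delta-\frac{s_\delta}{s_\delta+1}\,\gamma\Big|\le1 .
$$

For comparison, $|\zeta_{\rm lin}-s\gamma/(s+1)|\le1$.

## 4 Exact convergence rate under a time budget

**Theorem 4.1.** *Let $s\ge1/2$, $\gamma>0$ and $\delta\in[0,1]$, and let Assumptions 1 and 2 hold. There is an estimator with budget $\delta$ such that*

$$
\mathcal R(\hat f)\lesssim d^{-\zeta_\delta}(\ln d)^{3/2}.
$$

The estimator computes the empirical harmonic coefficients of each degree. It then projects them onto a sum-of-squares relaxation of the convex hull of the ridge functions.

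**Theorem 4.2.** *Let $s\ge1/2$, $\gamma>0$ and $\delta\in[0,1)$, and let Assumptions 1 and 2 hold. If TPCA($\delta$) is true, then for every $\varepsilon>0$, no estimator with budget $\delta$ satisfies $\mathcal R(\hat f)=O(d^{-\zeta_\delta-\varepsilon})$.*

The proof hides the unknown spike among $r$ spikes that we generate ourselves. By symmetry, a learner that beats the rate must respond to the unknown one. When $r$ is large, this response is too weak to test directly. We show that it cannot be a low-degree polynomial in the spike strength, and this property can be amplified into a test.

The table gives the exponent $\zeta$ in the rate $d^{-\zeta}$ for $s=1$.

| | $\gamma=2$ | $\gamma=4$ | $\gamma=6$ | $\gamma=10$ | $\gamma=20$ | $\lim\zeta/\gamma$ |
|---|---|---|---|---|---|---|
| linear | 1 | 2 | 3 | 5 | 10 | 1/2 |
| polynomial time | 1 | 2.5 | 3.75 | 6 | 12 | 3/5 |
| budget $1/2$ | 1 | 2.5 | 3.875 | 6.25 | 12.75 | 7/11 |
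| minimax | 1 | 2.5 | 4 | 6.5 | 13 | 2/3 |

Three phenomena follow.

**Saturation of all spectral algorithms.** Let $s\ge1/2$. For $\gamma\in(2s+1,2s+2]$, and for all large $\gamma$, we have $\zeta_0>\zeta_{\rm lin}$. A polynomial-time estimator then beats every linear estimator by a power of $d$. This is unconditional, and it applies to kernel gradient flow despite its infinite qualification.

**Computational saturation.** For large $\gamma$, the network structure is worth one extra unit of smoothness. Under the conjecture, polynomial time recovers exactly half of that unit, and budget $\delta$ recovers the fraction $(1+\delta)/2$. No polynomial-time training procedure, for any architecture, is then minimax optimal.

A gap persists for $0<s<1/2$. Since $\mathcal N_{1/2}\subset\mathcal N_s$, the polynomial-time exponent is at most $\gamma/2+1$, which is smaller than $\zeta_1$ for large $\gamma$.

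**Disappearance of the periodic plateaus.** For $\gamma>2s+1$, the curve $\gamma\mapsto\zeta_\delta$ is continuous and piecewise linear, with slopes $1$ and $1/2$. Only the first plateau, $\gamma\in[s,s+1]$, remains. For network targets, all later plateaus come from restricting attention to linear estimators.

## 5 Conclusion

We determined the linear and minimax rates for smooth norm-bounded networks in large dimensions. For $s\ge1/2$ and under the tensor PCA conjecture, we also determined the optimal rate for every time budget between polynomial and exponential.

The exact time-limited rate for $s<1/2$ remains open. Our proofs use uniform inputs and smooth activations, and the estimators use the values of $s$ and $B_j$. We do not know whether gradient training of a standard architecture attains the polynomial-time exponent $\zeta_0$.

## References

- Allen-Zhu, Z., Li, Y., Liang, Y. (2019). Learning and generalization in overparameterized neural networks, going beyond two layers. *NeurIPS*.
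- Arora, S., Du, S., Hu, W., Li, Z., Wang, R. (2019). Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- Bai, Y., Lee, J. D. (2020). Beyond linearization: on quadratic and higher-order approximation of wide neural networks. *ICLR*.
- Barak, B., Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Barron, A. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14.
- Bhattiprolu, V., Guruswami, V., Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. *RANDOM*.
- Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319.
- Chandrasekaran, V., Jordan, M. (2013). Computational and statistical tradeoffs via convex relaxation. *PNAS* 110.
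- Chen, S., Wu, B., Lu, M., Yang, Z., Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
- Damian, A., Pillaud-Vivien, L., Lee, J. D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Donoho, D., Liu, R., MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Hastings, M. (2020). Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4.
- Hopkins, S., Shi, J., Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.
- Kunisky, D., Wein, A., Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
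- Lee, C., Wang, M. (2023). Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043.
- Li, Y., Zhang, H., Lin, Q. (2023). On the saturation effect of kernel ridge regression. *ICLR*.
- Lu, W., Zhang, H., Li, Y., Lin, Q. (2024). On the saturation effects of spectral algorithms in large dimensions. *NeurIPS*; arXiv:2503.00504.
- Lu, W., Lin, Q., Xia, Y., Huang, D. (2026). Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212.
- Montanari, A., Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.
- Nagda, A., Raghavendra, P. (2025). On optimal distinguishers for Planted Clique. arXiv:2505.01990.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Parhi, R., Nowak, R. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inf. Theory* 69.
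- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wein, A., El Alaoui, A., Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.
- Zhang, H., Li, Y., Lu, W., Lin, Q. (2024). Optimal rates of kernel ridge regression under source condition in large dimensions. arXiv:2401.01270.
- Zhang, Y., Lee, J. D., Jordan, M. (2016). $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*.
- Zhou, Y., Li, Y., Cheng, Y., Lin, Q. (2026). Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524.

## Appendix A. Harmonic structure of the network classes

Let $V_k\subset(\mathbb R^d)^{\otimes k}$ be the space of symmetric traceless tensors, $\Pi_k$ the orthogonal projection onto it, and $N_k=\dim V_k\asymp d^k$. For a unit vector $u$, put

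$$
\kappa=|\Pi_ku^{\otimes k}|,\qquad z_u=\Pi_ku^{\otimes k}/\kappa,\qquad \psi_k(x)=\sqrt{N_k}\,z_x,\qquad \mathcal A_k={\rm conv}\{\pm z_u:|u|=1\}.
$$

The number $\kappa$ does not depend on $u$, and $k^{-k/2}\le\kappa\le1$. For the lower bound, take $u=k^{-1/2}(\mathbf e_1+\dots+\mathbf e_k)$ and pair $u^{\otimes k}$ with the symmetrization of $\mathbf e_1\otimes\dots\otimes\mathbf e_k$, which is traceless. For $k=0$ we have $V_0=\mathbb R$ and $z_u=1$.

We use two standard facts about spherical harmonics. First, $\theta\mapsto\langle\theta,\psi_k\rangle$ is an isometry from $V_k$ onto the harmonics of degree $k$. Hence, for uniform $u$,

$$
\mathbb E z_uz_u^\top=I/N_k,\qquad \mathbb Ez_u=0\quad(k\ge1). \tag{4}
$$

Second, $\langle z_u,\psi_k(x)\rangle=Q_k(\sqrt d\langle u,x\rangle)$, where $Q_k$ is the $k$-th orthonormal polynomial for the law of $\sqrt d\,x[1]$. The moments of this law converge to the Gaussian moments, so the coefficients of $Q_k$ are bounded in $d$.

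These facts have the following consequence.

**(P)** *If $|v_1|,\dots,|v_j|\le1$, then $\prod_{i\le j}\sqrt d\langle v_i,x\rangle=\sum_{k\le j}\langle\theta_k,\psi_k(x)\rangle$ with $\theta_k\in C\mathcal A_k$. In particular, its $L^2$ norm is bounded.*

Indeed, polarization writes the product as a bounded combination of powers $(\sqrt d\langle u,x\rangle)^j$ with $|u|=1$. Also, $t^j=\sum_{k\le j}c_{jk}Q_k(t)$ with $\sum_kc_{jk}^2=\mathbb E(\sqrt d\,x[1])^{2j}\le C$.

Let $\Sigma_k=\sum_{i\le n}\psi_k(x_i)\psi_k(x_i)^\top$. Since $|\psi_k|^2=N_k$, the matrix Chernoff inequality (Tropp, 2012) gives

$$
\mathbb E\|\Sigma_k\|\lesssim n+N_k\ln d,\qquad \mathbb P(\|\Sigma_k\|>4n)\le N_ke^{-n/N_k}. \tag{5}
$$

Fix an integer $K$ with $(K+1)s\ge6\gamma$, so that $\eta^{K+1}\lesssim n^{-3}$. Any $k$ attaining the minimum in (3), with or without the middle entry, has $ks\le e_0=\gamma$. Hence it satisfies $k\le K$.

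**Lemma A.1.** *There are constants $R,c_0>0$ with the following properties.*

*(i) Every $f\in\mathcal F_s$ is within $L^2$ distance $C\eta^{K+1}$ of some $\sum_{k\le K}\langle\theta_k,\psi_k\rangle$ with $\theta_k\in R\eta^k\mathcal A_k$.*

*(ii) For each $k\le K$ there is a function $\phi$ such that, for every unit $u$, the function $f_u=\phi(\langle u,\cdot\rangle)$ lies in $\mathcal N_s$ and $\|f_u-c_0\eta^k\langle z_u,\psi_k\rangle\|\le C\eta^{K+1}$.*

*(iii) Let $k\le K$, and clip an estimator $\hat f$ to $[-B_0,B_0]$. Its risk at any target $\langle\theta,\psi_k\rangle$ with $\theta\in c_0\eta^k\mathcal A_k$ is then at most $2\mathcal R(\hat f)+Cn^{-2}$.*

*Proof.* (i) Write $t_i=\langle w_i,x\rangle=\eta\sqrt d\langle v_i,x\rangle$ with $|v_i|\le1$, and expand $\Psi$ at $0$ to order $K$. The term of order $j$ is $\eta^j$ times a combination of products as in (P), whose coefficients have absolute sum at most $B_j$. Its coefficient of degree $k\le j$ therefore lies in $C\eta^j\mathcal A_k\subset C\eta^k\mathcal A_k$.

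The remainder is at most $\sum\sup|\partial_{i_1}\cdots\partial_{i_{K+1}}\Psi|\,|t_{i_1}\cdots t_{i_{K+1}}|$. By (P), its $L^2$ norm is at most $CB_{K+1}\eta^{K+1}$.

(ii) For each $j\le K$, Assumption 1 provides $b_j\in[-1,1]$ with $\sigma^{(j)}(b_j)\ne0$. Fix distinct $t_0,\dots,t_K\in[0,1]$ and solve the Vandermonde system

$$
\sum_ia_{ji}t_i^l=\frac{j!}{\sigma^{(j)}(b_j)}\mathbf 1\{l=j\},\qquad 0\le l\le K.
$$

Taylor's theorem gives $|\sum_ia_{ji}\sigma(t_i\xi+b_j)-\xi^j|\le C|\xi|^{K+1}$ for all real $\xi$.

Take $\xi=\eta\sqrt d\langle u,x\rangle$. Then $\eta^k\langle z_u,\psi_k(x)\rangle=\eta^kQ_k(\xi/\eta)$ is a polynomial in $\xi$ with bounded coefficients. Replace each power of $\xi$ by its approximation, and choose $c_0$ so that the outer weights have absolute sum at most one.

(iii) The class $\mathcal N_s$ is convex and symmetric. By (ii), the target $g=\langle\theta,\psi_k\rangle$ is within $Cn^{-3}$ of some $f\in\mathcal N_s$. The two sample laws have Kullback–Leibler divergence $n\|f-g\|^2/2$, hence total variation distance $O(n^{-2})$. Clipping does not increase the loss at $f$, and it makes the loss at $g$ bounded. The claim follows. ∎

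## Appendix B. Proof of Theorems 3.1 and 3.2

For $f_\star\in\mathcal F_s$, take $\theta_k$ from Lemma A.1(i) and define

$$
\tilde\theta_k=\frac1n\sum_iy_i\psi_k(x_i),\qquad W_k=\tilde\theta_k-\mathbb E\tilde\theta_k .
$$

Then

$$
|\mathbb E\tilde\theta_k-\theta_k|\lesssim n^{-3},\qquad \mathbb E|W_k|^2\le(B_0^2+1)N_k/n. \tag{6}
$$

### B.1 Linear estimators

By (6), the linear estimator $\sum_{k\le p}\langle\tilde\theta_k,\psi_k\rangle$ has risk $\lesssim d^p/n+\eta^{2(p+1)}\asymp d^{-\zeta_{\rm lin}}$.

For the lower bound, fix $k\le K$ and take the target $f_u$ of Lemma A.1(ii), with $u$ uniform. Write $f_u=g_u+h_u$, where $g_u=a\langle z_u,\psi_k\rangle$ is its degree-$k$ component. Then $a\asymp\eta^k$.

The value $h_u(x)$ is symmetric in $(u,x)$. So for each $x$, the function $u\mapsto h_u(x)$ is orthogonal to the harmonics of degree $k$. The error of a linear estimator at $x$ is

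$$
\Big[\sum_i\varphi_i\,(g_u(x_i)+\epsilon_i)-g_u(x)\Big]+\Big[\sum_i\varphi_i\,h_u(x_i)-h_u(x)\Big],
$$

and the two brackets are orthogonal as functions of $(u,\epsilon)$.

The mean square of the first bracket depends on the law of $\theta=az_u$ only through $\mathbb E\theta\theta^\top=a^2I/N_k$. After integration over $x$ and the design, it is therefore at least the Bayes risk for the Gaussian prior with this covariance. That Bayes risk is

$$
\mathbb E\,{\rm tr}\,(N_ka^{-2}I+\Sigma_k)^{-1}\ge\frac{N_k}{N_ka^{-2}+n}\gtrsim d^{-\max\{ks,\gamma-k\}},
$$

by Jensen's inequality and ${\rm tr}\,\Sigma_k=nN_k$. Optimizing over $k$ proves Theorem 3.1. ∎

### B.2 The minimax lower bound

Here $\delta=1$, so $\omega_k=1$ for $k\ge1$. Let $k$ attain the minimum in (3). Since $d^{-\zeta_1}\gtrsim1/n$, Lemma A.1(iii) lets us use any targets with coefficients in $c_0\eta^k\mathcal A_k$. If $k=0$, the two constant targets $\pm cn^{-1/2}$ give the bound.

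Let $k\ge1$. Split the coordinates into sets $I_1,I_2$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Choose $r$ distinct subsets $S\subset I_1$ of size $k-1$, where $1\le r\le r_{\max}=\binom{|I_1|}{k-1}\asymp d^{k-1}$. The monomials

$$
m_{S,i}(x)=d^{k/2}\,x[i]\prod_{j\in S}x[j],\qquad i\in I_2,
$$

are orthogonal harmonics of degree $k$ with a common norm $\asymp1$.

Consider the hypercube of targets $a\sum_{S,i}\pm m_{S,i}$. For fixed $S$, the sum over $i$ is $\sqrt{|I_2|}$ times a product as in (P). Every vertex therefore has its coefficient in $Car\sqrt d\,\mathcal A_k$.

Take $a^2=c\min\{1/n,\ \eta^{2k}/(r^2d)\}$. Then all vertices are admissible, and adjacent vertices have bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of order at least

$$
rda^2\asymp\min\{rd/n,\ \eta^{2k}/r\}.
$$

Let $r$ be the integer in $[1,r_{\max}]$ nearest to $\eta^k\sqrt{n/d}$. The bound becomes $\gtrsim\min\{\eta^{2k},\ \eta^k\sqrt{d/n},\ d^k/n\}\asymp d^{-\zeta_1}$. ∎

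### B.3 The minimax upper bound

Let $\rho=d^{-\zeta_1}$. We claim that for each $k\le K$, the set $R\eta^k\mathcal A_k$ has a $C\sqrt\rho$-net of log-cardinality $\lesssim n\rho\ln d$. Since $\rho\ge d^{-e_k}$, one of three cases holds.

- If $\rho\ge\eta^{2k}$, the net $\{0\}$ works.
- If $\rho\ge d^{k-\gamma}$, a volumetric net has log-cardinality $\lesssim d^k\ln d\lesssim n\rho\ln d$.
- Otherwise $k\ge1$, $\rho<\eta^{2k}$ and $\rho^2\gtrsim\eta^{2k}d/n$. By Maurey's sampling argument, every point of $\mathcal A_k$ is within $r^{-1/2}$ of an average of $r$ points $\pm z_u$. Take $r=\lceil\eta^{2k}/\rho\rceil$ and round each $u$ to an $n^{-1}$-net of the sphere, using that $u\mapsto z_u$ is $C$-Lipschitz. The log-cardinality is $\lesssim rd\ln d\lesssim n\rho\ln d$.

Add these nets over $k$ and clip the resulting functions to $[-B_0,B_0]$. By Lemma A.1(i), this gives a $C\sqrt\rho$-net $\mathcal G$ of $\mathcal F_s$ with $\ln|\mathcal G|\lesssim n\rho\ln d$.

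For a bounded target and Gaussian noise, least squares over a finite bounded class satisfies

$$
\mathbb E\|\hat f-f_\star\|^2\lesssim\min_{g\in\mathcal G}\|g-f_\star\|^2+\frac{1+\ln|\mathcal G|}n
$$

(Schmidt-Hieber, 2020, Lemma 4). The right side is $O(\rho\ln d)$, which proves Theorem 3.2. ∎

## Appendix C. Calculation of the exponents

Put $\lambda=s_\delta-1=s-(1-\delta)/2$, which is nonnegative in this appendix. For $k\ge2$ we have $ks-\omega_k=k\lambda-\delta$. The middle entry of $e_k$ is then $m_k=(\gamma-\delta+k\lambda)/2$. Also $e_0=\gamma$ and $e_1=\max\{s,\gamma-1\}$.

*Proof of Proposition 3.3.* If $\gamma\le2s+1$, then $ks\ge e_1$ for every $k\ge2$. This gives the first claim.

Let $\gamma>2s+1$, and write $k_*=(\gamma+\delta)/(\lambda+2)$ and $q=p_\delta=\lfloor k_*\rfloor$. Then $q\ge1$. We have $\gamma-k\ge m_k$ exactly when $k\le k_*$. For $k\ge2$, the entry $m_k$ is at least the mean of the other two entries, because $\omega_k\le k$.

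Hence $e_k=\gamma-k$ for $k\le q$. For $k>q$ we have $e_k=\max\{ks,m_k\}$, which is nondecreasing in $k$. Therefore

$$
\zeta_\delta=\min\big\{\gamma-q,\ \max\{(q+1)s,\ m_{q+1}\}\big\}.
$$

Suppose $(q+1)s>m_{q+1}$. Since $m_{q+1}$ is the mean of $(q+1)s$ and $\gamma-\omega_{q+1}$, we get $m_{q+1}>\gamma-\omega_{q+1}\ge\gamma-q$. So the entry $(q+1)s$ can always be dropped, which gives (2).

Finally, $m_{q+1}\ge m_{k_*}=\gamma-k_*$. Thus $\gamma-k_*\le\zeta_\delta\le\gamma-k_*+1$, which gives the last claim. ∎

The next lemma handles degrees with more harmonics than samples.

**Lemma C.1.** *Let $s\ge1/2$, $k\ge\max\{\gamma,2\}$ and $j=\lceil k/2\rceil$. Put $e_k'=\max\{ks,\ \gamma+(ks-\omega_k-k)/2\}$. Then $e_j\le e_k'\le e_k$.*

*Proof.* The second inequality follows from $k\ge\gamma$. For the first, note that $js\le ks$ and $\gamma-j\le k/2\le ks$.

It remains to bound the middle entry of $e_j$. We have $js-\omega_j\le j\lambda-\delta$, also when $j=1$. So this entry is at most

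$$
\frac\gamma2+\frac{(k+1)\lambda-2\delta}4 .
$$

The mean of the two entries of $e_k'$ is $\gamma/2+(k\lambda-\delta+k(2s-1))/4$. It is at least as large, because $\lambda-\delta\le s-1/2\le k(2s-1)$. ∎

## Appendix D. Proof of Theorem 4.1

### D.1 The estimator

Fix $k\le K$ and let $L=\max\{k,\lceil d^\delta\rceil\}$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $u\in\mathbb R^d$ of degree at most $4L$ such that

$$
\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}g^2\ge0,\qquad\tilde{\mathbb E}[(|u|^2-1)g]=0
$$

whenever the degrees permit. Define

$$
\mathcal C_k={\rm conv}\{\pm\kappa^{-1}\Pi_k\tilde{\mathbb E}[u^{\otimes k}]:\ \tilde{\mathbb E}\text{ a pseudo-expectation}\}\supset\mathcal A_k .
$$

This set has radius at most $1/\kappa$, because $|\tilde{\mathbb E}u^{\otimes k}|^2\le\tilde{\mathbb E}|u|^{2k}=1$.

Let $\hat\theta_k$ be the Euclidean projection of $\tilde\theta_k$ onto $R\eta^k\mathcal C_k$, and set

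$$
\hat f=\sum_{k\le K}\langle\hat\theta_k,\psi_k\rangle .
$$

Each projection is a semidefinite program of size $d^{O(L)}$ over a bounded set. It can be computed to accuracy $n^{-3}$ in time $d^{O(L)}$, and this error does not affect the bounds below. So $\hat f$ has budget $\delta$.

### D.2 Gaussian width of the relaxation

Write $\|W\|_*=\sup_{\theta\in\mathcal C_k}\langle W,\theta\rangle$. The following lemma is a Gaussian version of the certificate bounds of Bhattiprolu et al. (2017). We include a proof, which uses the symmetric subspace as in Hastings (2020) and a pairing estimate of the type in Buchholz (2001).

**Lemma D.1.** *For $k\ge2$ and a standard Gaussian $G\in V_k$, we have $\mathbb E\|G\|_*^2\lesssim d^{\omega_k}\ln d$.*

*Proof.* We may take $G$ standard in $(\mathbb R^d)^{\otimes k}$ and bound $\sup_{\tilde{\mathbb E}}(\tilde{\mathbb E}\langle G,u^{\otimes k}\rangle)^2$. Indeed, projecting $G$ onto $V_k$ can only decrease the expectation of this convex function, by Jensen's inequality.

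*Reduction to a matrix norm.* Let $m=\lfloor k/2\rfloor$. Put $q=1$ for even $k$ and $q=d$ for odd $k$, and view $G$ as $q$ matrices $G_l$ of size $d^m\times d^m$.

Let $P=P_L$ be the projection of $(\mathbb R^d)^{\otimes L}$ onto symmetric tensors. With $G_l$ acting on the first $m$ factors, set

$$
H_l=P(G_l\otimes I)P,\qquad \mathsf M(G)=\sum_lH_l\otimes H_l .
$$

The quadratic form of $\mathsf M$ at $u^{\otimes2L}$ is $|u|^{4(L-m)}\sum_l\langle u^{\otimes m},G_lu^{\otimes m}\rangle^2$, whose mean over $G$ is $q|u|^{4L}$. The matrix $\tilde{\mathbb E}[u^{\otimes2L}(u^{\otimes2L})^\top]$ is positive semidefinite with trace one. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ therefore gives

$$
(\tilde{\mathbb E}\langle G,u^{\otimes k}\rangle)^2\le\tilde{\mathbb E}\sum_l\langle u^{\otimes m},G_lu^{\otimes m}\rangle^2\le q+\|\mathsf M-\mathbb E\mathsf M\|. \tag{7}
$$

Let primes denote independent copies. Since $(G\pm G')/\sqrt2$ are independent standard Gaussians,

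$$
\mathbb E\|\mathsf M-\mathbb E\mathsf M\|\le\mathbb E\Big\|\mathsf M\Big(\frac{G+G'}{\sqrt2}\Big)-\mathsf M\Big(\frac{G-G'}{\sqrt2}\Big)\Big\|\le2\,\mathbb E\|X\|,\qquad X=\sum_lH_l\otimes H_l'. \tag{8}
$$

*The variance parameter.* Write $H_l=\sum_\alpha g_{l\alpha}A_\alpha$, where $\alpha=(a,b)\in[d]^m\times[d]^m$ and $A_\alpha=P(\mathbf e_a\mathbf e_b^\top\otimes I)P$.

Let $(1\,j)$ denote the swap of factors $1$ and $j$. The identity $P_L=L^{-1}(I+\sum_{j=2}^L(1\,j))(I\otimes P_{L-1})$ shows that the partial trace of $P_L$ over one factor is $\frac{d+L-1}LP_{L-1}$. Hence

$$
\sum_\alpha A_\alpha A_\alpha^\top=\sum_\alpha A_\alpha^\top A_\alpha=P(I\otimes{\rm tr}_{1,\dots,m}P)P=vP,\qquad v=\prod_{i=0}^{m-1}\frac{d+L-1-i}{L-i}\le(4d/L)^m .
$$

*Moments.* Fix a pairing of $\{1,\dots,2t\}$. Consider the sum of $A_{\alpha_1}A_{\alpha_2}^\top\cdots A_{\alpha_{2t}}^\top$ over all indices that agree on each pair. We claim that its norm is at most $v^t$.

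Read the product from right to left. The first member of a pair opens an auxiliary register, through the map $\xi\mapsto\sum_\alpha\mathbf e_\alpha\otimes A_\alpha\xi$. The second member closes it, through $\sum_\alpha\mathbf e_\alpha\otimes\xi_\alpha\mapsto\sum_\alpha A_\alpha\xi_\alpha$. Transposes are inserted where needed, and other open registers are left unchanged. Each of these $2t$ maps has norm $\sqrt v$, which proves the claim.

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^q$. The number of pairings compatible with $(l_1,\dots,l_{2t})$ is $\mathbb E[g_{l_1}\cdots g_{l_{2t}}]$. Wick's formula gives

$$
|\mathbb E\,{\rm tr}(H_{l_1}H_{l_2}^\top\cdots H_{l_{2t}}^\top)|\le d^Lv^t\,\mathbb E[g_{l_1}\cdots g_{l_{2t}}].
$$

Squaring and summing over $l_1,\dots,l_{2t}$ yields

$$
\mathbb E\,{\rm tr}(XX^\top)^t\le d^{2L}v^{2t}\,\mathbb E\langle g,g'\rangle^{2t}\le d^{2L}v^{2t}\,(2t(q+2t))^t .
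$$

The last step uses $\mathbb E\langle g,g'\rangle^{2t}=(2t-1)!!\,q(q+2)\cdots(q+2t-2)$.

Take $t=\lceil L\ln d\rceil$. For both parities of $k$,

$$
\mathbb E\|X\|\lesssim v\sqrt{t(q+t)}\lesssim L(d/L)^{k/2}\ln d\asymp d^{\omega_k}\ln d .
$$

Since $q\le d\le d^{\omega_k}$, (7) and (8) finish the proof. ∎

### D.3 Final proof

Let $\theta'$ be the projection of $\theta_k+W_k$ onto $R\eta^k\mathcal C_k$. By (6), $|\theta'-\hat\theta_k|\lesssim n^{-3}$. The projection inequality $|\theta'-\theta_k|^2\le\langle W_k,\theta'-\theta_k\rangle$ and the radius bound give

$$
|\theta'-\theta_k|^2\lesssim\min\{\eta^{2k},\ \eta^k\|W_k\|_*,\ |W_k|^2\}. \tag{9}
$$

For $k\le1$, the first and last entries show that the mean of the left side is $O(d^{-e_k})$.

Let $k\ge2$. Symmetrization with independent standard Gaussians $g_i$ gives

$$
\mathbb E\|W_k\|_*\lesssim\frac1n\,\mathbb E\Big\|\sum_ig_iy_i\psi_k(x_i)\Big\|_* .
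$$

Given the sample, the sum is Gaussian with covariance at most $(\max_iy_i^2)\|\Sigma_k\|I$. Adding an independent centered Gaussian raises the covariance to this bound and can only increase the expected seminorm. We also have $\mathbb E\max_iy_i^2\lesssim\ln d$. By (5), Lemma D.1 and the Cauchy–Schwarz inequality,

$$
\eta^k\,\mathbb E\|W_k\|_*\lesssim(\ln d)^{3/2}\,d^{-\gamma-(ks-\omega_k-\max\{\gamma,k\})/2}.
$$

So $\mathbb E|\theta'-\theta_k|^2$ is $\lesssim(\ln d)^{3/2}d^{-e_k}$ if $k\le\gamma$, and $\lesssim(\ln d)^{3/2}d^{-e_k'}$ if $k>\gamma$. By Lemma C.1, the exponent is at least $\zeta_\delta$ in both cases. Summing over $k\le K$ and adding the remainder from Lemma A.1(i) proves Theorem 4.1. ∎

## Appendix E. Proof of Theorem 4.2

Suppose that $\hat f$ has budget $\delta$ and risk $O(d^{-\zeta_\delta-\varepsilon})$. We may assume that $\varepsilon\le\gamma$ and that $\hat f$ is clipped to $[-B_0,B_0]$.

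Let $k$ be the smallest minimizer in (3). If $k\le2$, then $e_k$ does not depend on $\delta$. In that case $\zeta_1\le\zeta_\delta$, and the assumed risk contradicts Theorem 3.2. So $k\ge3$.

By minimality, $ks\le e_k<e_0=\gamma$. Lemma C.1 also gives $k<\gamma$. Write $V,N,\psi$ for $V_k,N_k,\psi_k$, and let $G$ be a standard Gaussian in $V$.

### E.1 From a learner to a denoiser

Given $Y\in V$, perform the following steps.

1. Draw uniform $x_1,\dots,x_n$, and let $Z$ be the matrix with rows $\psi(x_i)^\top$.
2. If $\|Z\|^2\le4n$, set $y=ZY/(2\sqrt n)+\xi$, with fresh noise $\xi\sim N(0,I-ZZ^\top/(4n))$. Otherwise set $y=0$.
3. Run $\hat f$ on this sample at a fresh uniform point $x$, and output $2\sqrt n\,\hat f(x)\psi(x)$.

Let $\mathcal D(Y)$ be the mean of the output. Bessel's inequality gives $|\mathcal D(Y)|\le2B_0\sqrt n$.

Suppose $Y=\theta+G$. On the event $\|Z\|^2\le4n$, the responses follow the regression model with target $\langle\theta,\psi\rangle/(2\sqrt n)$. By (5) and $k<\gamma$, this event fails with superpolynomially small probability. Jensen's inequality, Bessel's inequality and Lemma A.1(iii) now give

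$$
\mathbb E|\mathcal D(\theta+G)-\theta|^2\le\Delta:=Cd^{\gamma-\zeta_\delta-\varepsilon}\qquad\text{for all }\theta\in2c_0\sqrt n\,\eta^k\mathcal A_k. \tag{10}
$$

Set

$$
\alpha=(\gamma-ks)/2>0,\qquad\nu=\min\{\alpha,\ \omega_k/2\},\qquad r=\big\lceil d^{\min\{\alpha-\nu,\ k-2\nu\}}\big\rceil .
$$

By (3), $\gamma-\zeta_\delta=\min\{\alpha+\nu,k\}$. Hence $rd^{2\nu}\asymp d^{\gamma-\zeta_\delta}\lesssim N$ and $rd^\nu\lesssim d^\alpha\asymp\sqrt n\,\eta^k$.

Fix $\vartheta>0$ with $3\vartheta<\nu$ and $6\vartheta<\varepsilon$, and fix an integer $D>\gamma/\vartheta$. Put $\tau=d^{-\vartheta}$ and $\beta=d^{\nu-3\vartheta}$. Then $\beta\to\infty$, and

$$
\Delta=o(r\beta^2),\qquad\Delta=o(N),\qquad r\beta=o(\sqrt n\,\eta^k). \tag{11}
$$

### E.2 Hiding one spike among many

Let $u$ and $u_{ji}$, for $1\le j\le D$ and $1\le i\le r$, be independent and uniform on the sphere. Define

$$
h=\sum_{j=1}^Dj\beta\sum_{i=1}^rz_{u_{ji}},\qquad F(Y)=\mathbb E_h\mathcal D(Y+h),\qquad m(t)=\mathbb E\langle F(tz_u+G),z_u\rangle .
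$$

By (11), the bound (10) applies to every realization of $\theta=tz_u+h$ with $0\le t\le D\beta$.

**Lemma E.1.** *We have $m(0)=0$, $m(1)=o(1)$, and $m(j\beta)=j\beta+o(\beta)$ for $1\le j\le D$.*

*Proof.* The first claim follows from $\mathbb Ez_u=0$.

For the second, $\mathbb Eh=0$ gives $F(G)=\mathbb E_h[\mathcal D(h+G)-h]$. So $\mathbb E|F(G)|^2\le\Delta$. A Gaussian change of measure gives

$$
m(1)=\mathbb E\langle F(G),J(G)\rangle,\qquad J(G)=\mathbb E_u\big[z_ue^{\langle z_u,G\rangle-1/2}\big].
$$

Let $\chi=\langle z_u,z_{u'}\rangle\in[-1,1]$, with $u'$ an independent copy of $u$. By (4),

$$
\mathbb E|J(G)|^2=\mathbb E[\chi e^\chi]\le\mathbb E\chi+2\,\mathbb E\chi^2=2/N .
$$

Thus $|m(1)|\le\sqrt{2\Delta/N}=o(1)$.

For the third claim, let $\theta=j\beta z_u+h$. Since $\mathbb E\langle\theta,z_u\rangle=j\beta$,

$$
m(j\beta)-j\beta=\mathbb E\langle\mathcal D(\theta+G)-\theta,\ z_u\rangle .
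$$

The vector $\theta$ is a symmetric function of $u,u_{j1},\dots,u_{jr}$. We may therefore replace the last $z_u$ by the average $\bar z$ of $z_u,z_{u_{j1}},\dots,z_{u_{jr}}$. By (4), $\mathbb E|\bar z|^2=1/(r+1)$. The Cauchy–Schwarz inequality bounds the absolute value of the difference by $\sqrt{\Delta/(r+1)}=o(\beta)$. ∎

### E.3 Removing the low-degree part

A polynomial of degree $D$ that agrees with $m$ at $0,\beta,\dots,D\beta$ equals $1+o(1)$ at the point $1$, whereas $m(1)=o(1)$. We turn this discrepancy into a statistic.

Let

$$
\ell_j=\prod_{0\le i\le D,\ i\ne j}\frac{1-i\beta}{(j-i)\beta},\qquad0\le j\le D,
$$

be the Lagrange weights. They satisfy $\sum_j\ell_j(j\beta)^l=1$ for $0\le l\le D$. Also $|\ell_0|\le1$. For $j\ge1$, the factor with $i=0$ shows that $|\ell_j|\le C/\beta$.

For $a\in[0,1]$, let $U_aF(Y)=\mathbb E_{G'}F(aY+\sqrt{1-a^2}\,G')$ be the Ornstein–Uhlenbeck operator. It multiplies Hermite components of degree $l$ by $a^l$. For large $d$ we have $D\tau\le1$, so we can define

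$$
H=U_{\tau/\beta}F-\sum_{j=0}^D\ell_j\,U_{j\tau}F .
$$

Then $|H|\le C\sqrt n$ everywhere.

The map $F\mapsto H$ multiplies the Hermite component of degree $l$ by $(\tau/\beta)^l-\sum_j\ell_j(j\tau)^l$. This is zero for $l\le D$, and at most $C(D\tau)^{D+1}$ in absolute value for $l>D$. Therefore

$$
\mathbb E|H(G)|\lesssim\tau^{D+1}\sqrt n=o(1). \tag{12}
$$

On the other hand, $\mathbb E\langle U_aF(tz_u+G),z_u\rangle=m(at)$. Lemma E.1 gives

$$
\mathbb E\big\langle H\big((\beta/\tau)z_u+G\big),z_u\big\rangle=m(1)-\sum_j\ell_j\,m(j\beta)=-1+o(1). \tag{13}
$$

### E.4 Final proof

Orthogonal matrices $O$ act isometrically on $V$, with $O\cdot z_u=z_{Ou}$. For Haar distributed $O$, put

$$
\Lambda(Y)=\mathbb E_O|H(O\cdot Y)|,\qquad\Lambda_u(Y)=\Lambda\big((\beta/\tau)z_u+Y\big).
$$

Then $0\le\Lambda\le C\sqrt n$, and $\mathbb E\Lambda(G)=o(1)$ by (12). The number $\mu=\mathbb E_G\Lambda_u(G)$ does not depend on $u$, and (13) gives $\mu\ge1-o(1)$.

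Let $T$ be a tensor PCA instance of order $k$ with signal strength $d^{\nu-\vartheta}=\beta/\tau^2$. Put $a=\tau/\kappa$ and

$$
S=(U_a\Lambda)(\Pi_kT).
$$

*Without a spike,* $\Pi_kT$ is a standard Gaussian in $V$. So $\mathbb ES=\mathbb E\Lambda(G)=o(1)$, and $S\to0$ in probability.

*With a spike $u$,* we have $\Pi_kT=\kappa\beta\tau^{-2}z_u+G$. Then $S=(U_a\Lambda_u)(G)$, which has mean $\mu$. The hypercontractive inequality (Nelson, 1973) states that $\|U_a\phi\|_2\le\|\phi\|_{1+a^2}$ for Gaussian $L^p$ norms. It gives

$$
(\mathbb ES^2)^{1/2}\le\|\Lambda_u\|_{1+a^2}\le\mu\,(C\sqrt n/\mu)^{a^2/(1+a^2)}=(1+o(1))\,\mu,
$$

because $a^2\ln n\to0$. Hence $S/\mu\to1$ in probability. The test that reports a spike when $S>1/2$ has both error probabilities tending to zero.

It remains to compute $S$ up to an error $o(1)$. By definition, $S$ is the mean of $|H|$ at a random point that can be sampled in polynomial time. At any point, $H$ is the mean of a random vector of norm at most $C\sqrt{nN}\le Cn$. This vector can be drawn with $D+2$ calls to $\hat f$ and polynomial extra work.

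Use $n^2$ random points, and estimate $H$ at each of them from $n^3$ draws. The resulting estimate of $S$ has mean absolute error $O(n^{-1/2})$ and uses $O(n^5)$ calls to $\hat f$.

The test therefore has budget $\delta$, and it detects a spike of strength $d^{\nu-\vartheta}$ with $\nu-\vartheta<\omega_k/2$. This contradicts TPCA($\delta$) and proves Theorem 4.2. ∎
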